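\documentclass[]{article}

\usepackage{amsthm,amsmath,amssymb,amsfonts}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{\Large Fractional filtering problems and the sharp noise thresholds for hiding their clock}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the filtering problem whose state and observation are time-changed by the same inverse $\beta$-stable subordinator. Umarov, Daum and Nelson represent its filter as an average over this random clock. The representation fails, because the observation reveals the clock. We determine how rough a sensor noise must be to hide it. Let the observation function be bounded, and add to the observation an independent fractional Brownian motion with Hurst index $H$ and any amplitude $\eps>0$. The present value of the clock has a posterior density if $H<\min\{1/4,\beta/2\}$, and it is recovered exactly otherwise. The noise can be removed completely if and only if $H\ge\beta/2$. The posterior law of the whole clock path is equivalent to its prior if and only if $H<\beta/4$. When the clock is hidden and $\eps$ is small, every estimator of it has root mean square error at least $c\,\eps^{\beta/(\beta-2H)}$, and this is attained up to a logarithmic factor.
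\end{abstract}

\section{Introduction}

The fractional filtering problem is built from a classical one. Let an $\mathbb{R}^d$-valued state $Y$ and an $\mathbb{R}^m$-valued observation $Z$ satisfy
\begin{equation}\label{classical}
dY_\tau=b(Y_\tau)d\tau+\sigma(Y_\tau)dB_\tau,\qquad dZ_\tau=h(Y_\tau)d\tau+dW_\tau,
\end{equation}
with $Y_0=X_0$, $Z_0=0$, and independent Brownian motions $B$ and $W$. The optimal filter is $\pi_\tau(f)=E[f(Y_\tau)|Z_u,\,u\le\tau]=p_\tau(f)/p_\tau(1)$, where $p_\tau$ solves the equation of Zakai \cite{Zakai}. Let $D$ be an independent stable subordinator with $Ee^{-sD_\tau}=e^{-\tau s^\beta}$, $0<\beta<1$. We call its inverse $T_t=\inf\{\tau:D_\tau>t\}$ the \textit{clock}, and denote the density of $T_t$ by $g_t$. The fractional state and observation are
\begin{equation}\label{fractional}
X_t=Y_{T_t},\qquad V_t=Z_{T_t}.
\end{equation}
They solve the equations obtained from \eqref{classical} by time-changing the drivers \cite{HKU}, and describe a system that is repeatedly trapped.

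Umarov, Daum and Nelson \cite{UDN} introduced this problem. Their Theorem 3.1 (we refer throughout to the arXiv version) asserts that the unnormalized filter of $X_t$, given the $\sigma$-algebra $\cV_t$ generated by $V$ on $[0,t]$, is
\begin{equation}\label{average}
\phi_t(f)=\int_0^\infty g_t(\tau)p_\tau(f)\,d\tau .
\end{equation}
This formula treats the clock as unobserved. But $T$ is the quadratic variation of each coordinate of $V$, and $Z_\tau=V_{D_\tau}$. Observing $V$ on $[0,t]$ is therefore the same as observing $T$ on $[0,t]$ and $Z$ on $[0,T_t]$, and independence gives
\begin{equation}\label{truefilter}
E[f(X_t)|\cV_t]=\pi_{T_t}(f).
\end{equation}
Thus \eqref{average} is false in general. For $h=0$ and $u(\tau)=Ef(Y_\tau)$, its left side is $u(T_t)$ and its right side is $Eu(T_t)$.

One may still hope that an average over the clock is correct in practice. A real sensor has noise of its own, which does not stop when the system is trapped, and this noise might hide the clock. We therefore suppose that only the \textit{record}
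\begin{equation}\label{record}
R_t=V_t+\eps B^H_t,\qquad \eps>0,\quad 0<H<1,
\end{equation}
is available, where $B^H$ is an independent fractional Brownian motion. The question is for which $H$ the clock is hidden.

Without a time change, \eqref{record} is essentially the mixed fractional Brownian motion of Cheridito \cite{Cheridito}. Baudoin and Nualart \cite{BN} and van Zanten \cite{vZ} showed that the laws of $W+\eps B^H$ and $\eps B^H$ on a bounded interval are equivalent exactly when $H<1/4$. Cai, Chigansky and Kleptsyna \cite{CCK} found the density by a filtering method. For It\^o semimartingales in rough noise, Chong, Delerue and Li \cite{CDL} estimated the quadratic variation when $H>1/4$, and noted that this is impossible in general when $H<1/4$; see also \cite{CDM}. In all these works the quadratic variation is absolutely continuous, whereas $dT$ lives on a random set of dimension $\beta$. Judd and Span\`o \cite{JS} filter time-changed Wright--Fisher signals with a hidden clock, but from observations at discrete times.

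In this paper we answer the question for every $\beta$ and $H$, including the critical values, when $h$ is bounded. Put
\[
H_c=\min\{1/4,\ \beta/2\}.
\]
There are up to four regimes, and they do not depend on $\eps$.
\begin{enumerate}
\item[(1)] If $H<\beta/4$, the posterior law of the clock path is equivalent to its prior.
\item[(2)] If $\beta/4\le H<H_c$, this posterior law is singular to the prior. Nevertheless the posterior law of $T_t$ is equivalent to $g_t(\tau)d\tau$, and the record determines no nontrivial event of $V$.
\item[(3)] If $1/4\le H<\beta/2$, the record determines the clock and nothing else about $V$.
\item[(4)] If $H\ge\beta/2$, the record determines $V$, and the filter is still \eqref{truefilter}.
\end{enumerate}
Hence $H<H_c$ is exactly the range in which the posterior of $(T_t,X_t)$ is a mixture weighted by $g_t$, as \eqref{average} suggests. In this range we also find the optimal power of $\eps$ in the error of estimating $T_t$. For $\beta<1/2$, regime (4) extends below the barrier $1/4$ of the works above.

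The main difficulty is regime (2). There almost every fixed clock makes the law of the record singular to that of the noise, while the mixture of these laws is equivalent to it. We use a truncated second moment, as is customary for random shifts of Gaussian measures; compare \cite{ACHZ,DM,LPP,Shamov}. The particular point here is that one Riesz potential of $dT$ controls both the norm of the covariance and the exponential moment of the mutual energy of two independent clocks.

\section{Filtering problems with sensor noise}

\textit{2.1. The model and its reference measure.}
We assume throughout that
\begin{enumerate}
\item[(C1)] $b$ and $\sigma$ are locally Lipschitz with linear growth, and $h$ is bounded and Borel;
\item[(C2)] $X_0$, $B$, $W$, $D$ and the $m$ coordinates of $B^H$ are independent.
\end{enumerate}
The $\sigma$-algebras generated on $[0,t]$ by $T$, $V$ and $R$, completed with all null sets, are $\cT_t$, $\cV_t$ and $\cR_t$. We write $N=\eps B^H$. By self-similarity, a change of the unit of time only multiplies $b,\sigma,h,\eps$ by constants. So we take $t=1$ in all proofs, and $T,V,R,N$ then denote paths on $[0,1]$. The letters $c,C$ denote positive constants that may change from line to line.

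Define $d\hat P=\Lambda^{-1}dP$, where
\[
\Lambda=\exp\Big\{\int_0^{T_1}h(Y_u)\cdot dZ_u-\frac12\int_0^{T_1}|h(Y_u)|^2du\Big\}.
\]
Apply the Cameron--Martin theorem conditionally on $(Y,D,B^H)$. It shows that under $\hat P$ the tuple $(Y,D,B^H,V)$ has the same law as in the model with $h=0$. Since $T_1$ has all exponential moments,
\begin{equation}\label{Lambda}
\hat E\Lambda^p\le Ee^{C_pT_1}<\infty\qquad\text{for every real }p.
\end{equation}
Statements that depend only on null sets may thus be proved for $h=0$. \textit{In all lemmas and proofs we take $h=0$, so that $V=W_T$, unless we say otherwise.}

\medskip

\textit{2.2. Reduction to independent noise.}
Let $\cI_j$ be the set of dyadic \textit{cells} $[k2^{-j},(k+1)2^{-j})\subset[0,1)$, and let $\cI=\bigcup_{j\ge0}\cI_j$. If $I^-,I^+$ are the halves of $I$, put $\psi_I=1_{I^-}-1_{I^+}$. Let $\cI^*$ consist of $\cI$ and a second copy $*$ of $[0,1)$, with $\psi_*=1_{[0,1)}$. A continuous path $v$ with $v_0=0$ is determined by the coefficients $v_I=\int\psi_I\,dv$, $I\in\cI^*$, and we identify it with this sequence. For a finite sum $\varphi=\sum a_I\psi_I$ set $\|\varphi\|_H^2=\sum a_I^2|I|^{2H}$. The next lemma is the classical Haar characterization of a Sobolev norm.

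\begin{lemma}\label{haar}
Let $m=1$. If $H<1/2$, then
\[
c\|\varphi\|_H^2\le E\Big(\int\varphi\,dB^H\Big)^2\le C\|\varphi\|_H^2 .
\]
If $H\ge1/2$, the upper bound holds with $\|\varphi\|_{1/2}$ in place of $\|\varphi\|_H$.
\end{lemma}

\begin{proof}
For $H\ge1/2$ the variance is at most $C\|\varphi\|_{L^2}^2=C\|\varphi\|_{1/2}^2$. For $H<1/2$ it equals
\[
\frac{H(1-2H)}2\iint_{\mathbb{R}^2}\frac{(\varphi(s)-\varphi(r))^2}{|s-r|^{2-2H}}\,ds\,dr .
\]
By Jensen's inequality, $a_I^2|I|^{2H}$ is at most the part of the double integral over $I^-\times I^+$, and $a_*^2$ is at most four times the part over $[0,1)\times[1,2)$. These rectangles are disjoint, which proves the lower bound.

Let $\varphi_j$ be the part of $\varphi$ of level $j$, with $*$ in level $0$, and let $A_j=2^{j(1/2-H)}\|\varphi_j\|_{L^2}$. Then $\sum A_j^2=\|\varphi\|_H^2$ and
\[
\|\varphi_j(\cdot+u)-\varphi_j\|_{L^2}^2\le C\min(1,2^j|u|)\|\varphi_j\|_{L^2}^2 .
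\]
Hence, for $l\in\mathbb{Z}$, the region $2^{-l-1}\le|s-r|<2^{-l}$ contributes at most
\[
C\Big(\sum_{j\le l}2^{-(l-j)H}A_j+\sum_{j>l}2^{-(j-l)(1/2-H)}A_j\Big)^2 .
\]
Summing over $l$ with Young's inequality gives the upper bound.
\end{proof}

Let $\xi=(\xi_I)_{I\in\cI^*}$ be independent standard Gaussian vectors in $\mathbb{R}^m$, independent of $(Y,D,W)$, and let $Q$ be the law of $\xi$. The \textit{Haar record} with parameters $(H,\kappa)$ is
\[
\bar R_I=V_I+\bar N_I,\qquad \bar N_I=\kappa|I|^H\xi_I .
\]
A nonnegative definite difference of covariances is the covariance of a Gaussian sequence. So Lemma \ref{haar} gives two comparisons.
\begin{enumerate}
\item[(N1)] If $H'\le H$ and $H'<1/2$, adding a suitable independent Gaussian sequence to $R$ produces a Haar record with parameters $(H',C\eps)$.
\item[(N2)] If $H<1/2$ and $\kappa\le c\eps$, we may realize $R$ as a Haar record with parameters $(H,\kappa)$ plus an independent Gaussian sequence.
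\end{enumerate}
Adding an independent sequence preserves equivalence of laws, and it cannot create singularity. Also, by Fubini's theorem, a function of $(T,V)$ that is determined by the Haar record in (N1) is determined by $R$.

\medskip

\textit{2.3. The clock.}
Under $P^x$ the subordinator starts at $x\ge0$. The restriction $\mu$ of $dT$ to $[0,1)$ is the occupation measure of $D$, and
\[
V_I=\int_0^\infty\psi_I(D_u)\,dW_u .
\]
Given $D$, the vectors $V_I$ of one level are independent and centered Gaussian, with variance $\mu(I)$ in each coordinate.

We use the following standard facts \cite[Chapter III]{Bertoin}. The L\'evy density of $D$ is $\Pi(z)=\beta z^{-1-\beta}/\Gamma(1-\beta)$. A fixed level above the starting point is crossed by a jump. Moreover,
\begin{align}
E^x\mu(ds)&=\frac{(s-x)^{\beta-1}}{\Gamma(\beta)}\,ds,\qquad x<s<1,\label{potential}\\
P^0(D_{T_z}\in dy)&=\frac{\sin\pi\beta}{\pi}\,\frac{z^\beta}{y(y-z)^\beta}\,dy,\qquad y>z.\label{overshoot}
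\end{align}
A cell is \textit{active} if $D$ visits it, that is, if $\mu(I)>0$. Let $\nu_j$ be the number of active cells in $\cI_j$.

\begin{lemma}\label{clock}
For every starting point:
\begin{enumerate}
\item[$(a)$] if $\gamma<\beta$, there is an a.s.\ finite $M$ such that $\mu(J)\le M|J|^\gamma$ for all intervals $J$;
\item[$(b)$] if $2H<\beta$, then $\sum_{I\in\cI^*}|I|^{-2H}\mu(I)^2<\infty$ a.s.;
\item[$(c)$] $E^x\nu_j^2\le C2^{2j\beta}$, and hence $\liminf_j2^{-j\beta}\nu_j<\infty$ a.s.;
\item[$(d)$] $T$ is a.s.\ determined by the list of active cells.
\end{enumerate}
\end{lemma}

\begin{proof}
The strong Markov property gives $E^x\mu(J)^k\le C_k|J|^{k\beta}$, and Kolmogorov's criterion gives (a). For (b), take $\gamma>2H$ and use $\sum_{I\in\cI_j}\mu(I)^2\le M2^{-j\gamma}T_1$.

After hitting a cell of $\cI_j$, the process $D$ spends an expected time at least $c2^{-j\beta}$ in this cell and the next one. Summing over cells gives $\sup_xE^x\nu_j\le C2^{j\beta}$. The strong Markov property then gives $E^x\nu_j^2\le2(\sup_yE^y\nu_j)^2$, and Fatou's lemma completes (c).

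The active cells determine the closed range of $D$ in $[0,1]$, whose gaps are the jumps of $D$. By the law of large numbers for Poisson processes, $T_s$ is the limit as $\eta\to0$ of $\Gamma(1-\beta)\eta^\beta$ times the number of gaps in $[0,s]$ longer than $\eta$. This proves (d).
\end{proof}

\section{Hidden and observable clocks. Main results}

We begin with the exact range in which the filter averages over the clock.

\begin{theorem}\label{T1}
Assume (C1)--(C2), and let $t,\eps>0$.
\begin{enumerate}
\item[$(a)$] If $H<H_c$, the law of $(T_t,X_t,(R_s)_{s\le t})$ is equivalent to the product of the laws of $(T_t,X_t)$ and $(N_s)_{s\le t}$. If $\ell_t>0$ is its density, then for bounded Borel $f$
\begin{equation}\label{repaired}
E[f(X_t)|\cR_t]=\frac{\int_0^\infty g_t(\tau)q_{t,\tau}(f)\,d\tau}{\int_0^\infty g_t(\tau)q_{t,\tau}(1)\,d\tau},
\end{equation}
where $q_{t,\tau}(f)=\int f(x)\ell_t(\tau,x,R)P(Y_\tau\in dx)$.
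\item[$(b)$] If $H\ge H_c$, then $\cT_t\subset\cR_t$. In particular, the posterior law of $T_t$ is a point mass.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas about the Haar record. Both hold for every $\kappa>0$.

\begin{lemma}\label{hidden}
Let $H<H_c$ and $0\le x<1$. Under $P^x$, the law of $(T_1,D_{T_1},V_1,\bar R)$ is absolutely continuous with respect to the product of Lebesgue measure and the law of $\bar N$. Conditionally on $T_1$, or on any event of positive probability determined by $(D,W)$, the law of $\bar R$ is equivalent to that of $\bar N$.
\end{lemma}

\begin{proof}
Put $e_I=\psi_I/(\kappa|I|^H)$ and $U^\tau_I=\int_0^\tau e_I(D_u)dW_u$. After normalization $\bar R$ becomes $U^\infty+\xi$. For a finite set of indices let $k(s,r)=\sum e_I(s)e_I(r)$. Only cells containing both $s$ and $r$ contribute, so
\begin{equation}\label{kernel}
|k(s,r)|\le K|s-r|^{-2H},
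\end{equation}
with $K$ independent of the set of indices. Let $\mu^\tau$ be the occupation measure of $(D_u)_{u\le\tau}$, restricted to $[0,1)$.

\textit{Step 1: a piece with small potential.} Let
\[
G=\Big\{\sup_{y\in\mathbb{R}}\int|y-r|^{-2H}\mu^\theta(dr)\le\eta\Big\}.
\]
We claim that there is $\eta>0$ such that $P^x(G,\,U^\theta+\xi\in\cdot\,)\ll Q$ for all $x\ge0$ and $\theta>0$.

Restrict all sequences to a finite set of indices and write $U=U^\theta$. The measure in question has density $L(z)=E^x[1_G\exp(\langle U,z\rangle-|U|^2/2)]$. With primes denoting an independent copy,
\[
\int L^2dQ=E\big[1_G1_{G'}e^{\langle U,U'\rangle}\big].
\]
Given $D$, the $m$ coordinates of $U$ are independent and centered Gaussian, with covariance $S=(\int e_Ie_J\,d\mu^\theta)$. The nonzero eigenvalues of $S$ are those of the operator with kernel $k$ on $L^2(\mu^\theta)$. By \eqref{kernel} and Schur's test, $\|S\|\le K\eta$ on $G$. Take $K\eta\le1/2$. On $G\cap G'$,
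\[
E\big[e^{\langle U,U'\rangle}\big|D,D'\big]=\det(\mathrm{Id}-SS')^{-m/2}\le\exp(m\operatorname{tr}SS').
\]
Moreover $m\operatorname{tr}SS'=m\iint k^2\,d\mu^\theta\,d(\mu^\theta)'\le\int_0^\infty q(D_u)du$, where
\[
q(s)=mK^21_{[0,1)}(s)\int|s-r|^{-4H}(\mu^\theta)'(dr).
\]

We now use both parts of the hypothesis. Since $2H<\beta$, we have $(s-y)^{\beta-1}\le(s-y)^{2H-1}$ for $0<s-y\le1$. Since $4H<1$, scaling gives
\[
\int_{\mathbb{R}}|s-r|^{-4H}|s-y|^{2H-1}ds=C|y-r|^{-2H}
\]
with $C$ finite. Fix $D'$ in $G'$. By \eqref{potential}, for every $y\ge0$,
\[
E^y\int_0^\infty q(D_u)du\le C\int|y-r|^{-2H}(\mu^\theta)'(dr)\le C\eta .
\]
Take also $C\eta\le1/2$. Khasminskii's lemma \cite{Khas} says that if the left side is at most $1/2$ for all $y$, then $E^x\exp\int_0^\infty q(D_u)du\le2$. Thus $\int L^2dQ\le2$. As the set of indices grows, the densities form a martingale bounded in $L^2(Q)$. This proves the claim.

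\textit{Step 2: a fixed operational time.} We show that the law of $U^\tau+\xi$ is absolutely continuous with respect to $Q$ for each finite $\tau$. Cut $[0,\tau]$ into $n$ intervals of length $\theta=\tau/n$, and let $G_i$ be the event $G$ for the $i$th interval. Fix $\gamma\in(2H,\beta)$. By Lemma \ref{clock}(a), each of the $n$ potentials is everywhere at most
\[
2H\int_0^\infty\rho^{-2H-1}\min\{\tau/n,\,M(2\rho)^\gamma\}\,d\rho,
\]
which tends to zero. So $P^x(G_1\cap\dots\cap G_n)\to1$.

Put $Q_0=Q$ and $Q_i=P^x(G_1\cap\dots\cap G_i,\,U^{i\theta}+\xi\in\cdot\,)$. Suppose $Q_{i-1}(A)=0$. Then $Q(A-U^{(i-1)\theta})=0$ a.s.\ on $G_1\cap\dots\cap G_{i-1}$. The Markov property at time $(i-1)\theta$ and Step 1 give $Q_i(A)=0$. Hence $Q_n\ll Q$, and we let $n\to\infty$.

\textit{Step 3: the endpoint of $W$.} On $[0,\tau]$ write $W_u=W_u^\circ+(u/\tau)W_\tau$, with the bridge $W^\circ$ independent of $W_\tau$. Correspondingly $U^\tau=U^\circ+aW_\tau$, where $a_I=\tau^{-1}\int e_I\,d\mu^\tau$. By Lemma \ref{clock}(b), $a\in\ell^2$ a.s. The Cameron--Martin theorem shows that $(W_\tau,U^\tau+\xi)$ and $(W_\tau,U^\circ+\xi)$ have equivalent laws. The latter is a product law, and its second factor is equivalent to the law of $U^\tau+\xi$. By Step 2, the law of $(W_\tau,U^\tau+\xi)$ is absolutely continuous with respect to $\mathrm{Leb}\otimes Q$.

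\textit{Step 4: the crossing time.} For $F\ge0$, the compensation formula for the jump of $D$ across $1$ gives
\begin{multline*}
E^xF(T_1,D_{T_1},V_1,U^\infty+\xi)\\
=\int_0^\infty\!\!\int_1^\infty E^x\big[1_{\{D_\tau<1\}}\Pi(y-D_\tau)F(\tau,y,W_\tau,U^\tau+\xi)\big]\,dy\,d\tau .
\end{multline*}
By Step 3 this vanishes when $F$ is the indicator of a $\mathrm{Leb}\otimes Q$-null set. The first assertion follows.

\textit{Step 5: positivity.} Under each conditioning in the statement, $U^\infty$ remains independent of $\xi$, and the law of $U^\infty+\xi$ has a density $L$ with respect to $Q$. Fix a finite set of indices. Given $U^\infty$, these coordinates have a positive density and are independent of the others. The law of $U^\infty+\xi$ is therefore equivalent to the product of the standard Gaussian law on these coordinates and its own marginal on the others. So, up to a null set, $\{L>0\}$ does not depend on these coordinates. Kolmogorov's zero--one law gives $Q(L>0)=1$.
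\end{proof}

\begin{lemma}\label{visible}
If $H=1/4$, the Haar record determines $T$. If $H=\beta/2$, it determines both $T$ and $V$.
\end{lemma}

\begin{proof}
We work with one coordinate at a time, so let $m=1$.

\textit{The clock for $H=1/4$.} Fix a dyadic rational $s$. With sums over $I\in\cI_j$, $I\subset[0,s)$,
\[
\sum\big(\bar R_I^2-\kappa^22^{-j/2}\big)=\sum V_I^2+2\kappa2^{-j/4}\sum V_I\xi_I+\kappa^22^{-j/2}\sum(\xi_I^2-1).
\]
The first two terms on the right tend in $L^2$ to $T_s$ and $0$. The third terms are centered, independent for different $j$, and have variance at most $2\kappa^4$. Hence the Ces\`aro means of the left side converge in $L^2$ to $T_s$.

\textit{The clock for $H=\beta/2$.} Write $\delta=2^{-j}$, and for $J\in\cI$ set
\[
\Theta_J=\limsup_{j\to\infty}\ \max_{I\in\cI_j,\,I\subset J}\frac{|\bar R_I|}{\delta^{\beta/2}\sqrt j}.
\]
If $J$ is inactive, the Borel--Cantelli lemma gives $\Theta_J\le2\kappa$. We show that $\Theta_J=\infty$ a.s.\ if $J$ is active. By Lemma \ref{clock}(d), this suffices.

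If $J$ is active, $D$ stays in $J$ during some interval with rational endpoints. Fix such a deterministic interval and an integer $n$. For large $j$ the interval contains at least $c\delta^{-\beta}$ disjoint blocks of length $4n\delta^\beta$. Call a block good if $D$ grows by less than $\delta$ on its first half and by more than $2\delta$ on its second half. These events are independent, and by scaling they have the same positive probability for all $j$. By Chebyshev's inequality and the Borel--Cantelli lemma, a.s.\ there are at least $c'\delta^{-\beta}$ good blocks for all large $j$.

During the first half of a good block, $D$ visits at most two cells, so one of them has $\mu(I)\ge n\delta^\beta$. Different good blocks give different cells. Given $D$, we thus have at least $c'2^{j\beta}$ independent centered Gaussian variables $\bar R_I$, $I\subset J$, with variance at least $n\delta^\beta$. With conditional probability tending to one, their largest modulus exceeds $(n\delta^\beta j\beta\log2)^{1/2}$. So $\Theta_J\ge(n\beta\log2)^{1/2}$ a.s., and $n$ is arbitrary.

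\textit{The observation for $H=\beta/2$.} Condition on $T$ and fix a dyadic rational $s$. Let $\varphi_j$ be the indicator of the union of the active cells of $\cI_j$ in $[0,s)$. Then $\int\varphi_j\,dV=V_s$ for large $j$. Disjoint increments of $B^H$ are negatively correlated for $H<1/2$, so Lemma \ref{haar} gives
\[
\|\varphi_j\|_H^2\le C\nu_j2^{-2jH}=C\nu_j2^{-j\beta}.
\]
By Lemma \ref{clock}(c), this is bounded along a subsequence. Along it $\|\varphi_j\|_{L^1}\le\nu_j2^{-j}\to0$, so every Haar coefficient tends to zero. The subsequence therefore converges weakly to zero for the Hilbert norm $\|\cdot\|_H$. By Mazur's lemma there are convex combinations $\varphi=\sum a_I\psi_I$ with $\int\varphi\,dV=V_s$ and $\|\varphi\|_H$ arbitrarily small. Since $\sum a_I\bar R_I-V_s$ is centered with variance $\kappa^2\|\varphi\|_H^2$, the conditional variance of $V_s$ given $(T,\bar R)$ is zero.
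\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $H<H_c$. By Lemma \ref{hidden} and (N2), the laws of $(T_1,R)$ and $(T_1,N)$ are equivalent. For $h=0$ the process $Y$ is independent of both pairs. So the laws of $(Y,T_1,R)$ and $(Y,T_1,N)$ are equivalent, and by Section 2.1 this remains true for general $h$. Since $X_1=Y_{T_1}$, the first assertion of (a) follows. Formula \eqref{repaired} is then Bayes' rule.

Part (b) follows from Lemma \ref{visible} and (N1), applied with $H'=H_c$.
\end{proof}

Next we identify everything about $V$ that survives the noise exactly.

\begin{theorem}\label{T2}
Assume (C1)--(C2), and let $t,\eps>0$. Then
\[
\cV_t\cap\cR_t=
\begin{cases}
\text{the trivial $\sigma$-algebra}, & H<H_c,\\
\cT_t, & 1/4\le H<\beta/2,\\
\cV_t, & H\ge\beta/2 .
\end{cases}
\]
Let $f$ be bounded and Borel. If $H\ge\beta/2$, then $E[f(X_t)|\cR_t]=\pi_{T_t}(f)$. If $H<\beta/2$, the noise strictly increases the optimal mean square error for $f(X_t)$, unless $\pi_{T_t}(f)$ is a function of the clock alone.
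\end{theorem}

\begin{proof}
Let $H<H_c$, and suppose that $A\in\cV_1\cap\cR_1$ has probability strictly between $0$ and $1$. By Lemma \ref{hidden} and (N2), the laws of $R$ given $A$ and given $A^c$ are equivalent. This contradicts $A\in\cR_1$.

For $H\ge\beta/2$, Lemma \ref{visible} and (N1) give $\cV_1\subset\cR_1$.

By Theorem \ref{T1}(b), it remains to show that $\cV_1\cap\cR_1\subset\cT_1$ when $H<\beta/2$. Suppose that $F(T,W)=\tilde F(W_T+N)$ a.s., and fix a typical $T$. Let $w$ be a path with $w_0=0$ and a bounded, compactly supported derivative. Then $|(w\circ T)_I|\le C\mu(I)$. By Lemma \ref{clock}(b), the shift by $w\circ T$ preserves the null sets of $\bar N$, and by (N2) those of $N$. The map
\[
(W,N)\mapsto(W+w,\ N-w\circ T)
\]
thus preserves null sets, and it does not change the record. Hence $F(T,W+w)=F(T,W)$ a.s. These $w$ are dense in the Cameron--Martin space of $W$, so their shifts act ergodically \cite{Bogachev}. Therefore $F(T,\cdot)$ is a.s.\ constant, as required.

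Finally, let $h$ be general. Since $N$ is independent of $(X,V)$, equation \eqref{truefilter} gives $E[f(X_t)|\cR_t]=E[\pi_{T_t}(f)|\cR_t]$. The increase of the mean square error is $E\operatorname{Var}(\pi_{T_t}(f)|\cR_t)$. It vanishes exactly when $\pi_{T_t}(f)$ is measurable with respect to $\cV_t\cap\cR_t$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(1)] For every $\beta<1$, Brownian sensor noise of any amplitude leaves the filter unchanged. This has no classical counterpart, since $W+\eps B^{1/2}$ does not determine $W$.
\item[(2)] If $\beta/2\le H<1/4$, the time-changed Brownian motion is recovered exactly from a noise in which an ordinary Brownian motion cannot even be detected with certainty.
\item[(3)] Formula \eqref{repaired} does not restore \eqref{average} literally. The weights $q_{t,\tau}$ depend on $t$ and on the record, and we claim no Zakai equation for them.
\end{itemize}
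\end{remark}

A Kallianpur--Striebel formula for the whole clock path would integrate a likelihood against the prior law of that path. This requires rougher noise than Theorem \ref{T1}(a) does.

\begin{theorem}\label{T3}
Assume (C1)--(C2), and let $t,\eps>0$. The conditional law of $(T_s)_{s\le t}$ given $\cR_t$ is a.s.\ equivalent to its prior law if $H<\beta/4$, and a.s.\ singular to it if $H\ge\beta/4$.
\end{theorem}

\begin{proof}
For $H\ge H_c$ the posterior is a point mass and the prior has no atoms. Let $H<H_c$. By Theorem \ref{T1}(a), $R$ and $N$ have equivalent laws. So we must compare the laws of $(T,R)$ and $(T,N)$. By (N1) and (N2), it suffices to do so for Haar records with index $H$ and arbitrary $\kappa$.

Given $T$, each coordinate of $U^\infty+\xi$ is centered Gaussian with covariance $\mathrm{Id}+S$, where $S_{IJ}=\int e_Ie_J\,d\mu$. By the Feldman--H\'ajek theorem \cite{Bogachev}, the law of $U^\infty+\xi$ is equivalent to $Q$ if $\sum S_{IJ}^2<\infty$, and singular to $Q$ otherwise. If $4H<\beta$, then \eqref{kernel} and Lemma \ref{clock}(a) give
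\[
\sum S_{IJ}^2\le K^2\iint|s-r|^{-4H}\mu(ds)\mu(dr)<\infty .
\]
If $4H\ge\beta$, the Cauchy--Schwarz inequality and Lemma \ref{clock}(c) give
\[
\sum_IS_{II}^2\ge\kappa^{-4}\sum_j2^{4Hj}\sum_{I\in\cI_j}\mu(I)^2\ge\kappa^{-4}T_1^2\sum_j\frac{2^{j\beta}}{\nu_j}=\infty .\qedhere
\]
\end{proof}

Our last result measures how well a weak noise hides the clock.

\begin{theorem}\label{T4}
Assume (C1)--(C2), let $t>0$ and $H<H_c$, and put $\alpha=\beta/(\beta-2H)$. There are $c,C>0$, independent of $\eps$, such that for all sufficiently small $\eps$
\begin{equation}\label{rate}
c\,\eps^{\alpha}\le\big\|T_t-E[T_t|\cR_t]\big\|_{L^2(P)}\le C\big(\eps\sqrt{\log(1/\eps)}\,\big)^{\alpha}.
\end{equation}
\end{theorem}

\begin{proof}
For general $h$ and any estimator $\tilde T$, the Cauchy--Schwarz inequality and \eqref{Lambda} give
\[
c\|T_1-\tilde T\|_{L^1(\hat P)}\le\|T_1-\tilde T\|_{L^2(P)}\le C\|T_1-\tilde T\|_{L^4(\hat P)} .
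\]
It is thus enough to prove, for $h=0$, a lower bound in $L^1$ and an upper bound in $L^4$. Independent randomization does not lower the optimal error. So by (N1) and (N2) we may work with Haar records.

Fix a level $j$ and write $\delta=2^{-j}$, $\nu=\nu_j$. Let $I_1,\dots,I_\nu$ be the active cells of $\cI_j$, in order. Let $y_i$ be the point where $D$ enters $I_i$, and let $y_{\nu+1}=D_{T_1}$. Denote by $x_i$ the fractional part of $y_i/\delta$, and put $\zeta_i=\delta^{-\beta}\mu(I_i)$. Then $T_1=\delta^\beta\sum_{i\le\nu}\zeta_i$, and the event $\{i\le\nu\}$ is determined by the first $i-1$ visits.

\textit{The lower bound.} Take the smallest $j$ for which $\kappa=\delta^{\beta/2-H}$ is admissible in (N2). Then $\delta^{\beta/2}\ge c\eps^\alpha$. Let $O_i$ consist of $y_{i+1}$, the increment of $V$ over $I_i$, and the $\bar R_J$ with $J\in\cI$, $J\subset I_i$. Let $\mathcal{G}$ be generated by $O_1,\dots,O_\nu$ and by all the $\xi_J$ not used in them. The whole Haar record is $\mathcal{G}$-measurable. Indeed, the coarser coefficients of $V$ are signed sums of its increments over the $I_i$, and $V$ is constant on inactive cells.

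We apply the strong Markov property and scaling. Given the earlier visits and their noise variables, the rescaled pair $(\zeta_i,O_i)$ has the law of
\[
\big(T_1;\ D_{T_1},\,V_1,\,(\bar R_J)_{J\in\cI}\big)\quad\text{under }P^{x_i},\text{ with }\kappa=1 .
\]
The past enters only through $y_i$, which is part of $O_{i-1}$ (and $y_1=0$). Hence, given $\mathcal{G}$, the $\zeta_i$ are independent, and $\zeta_i$ has its conditional law given $(y_i,O_i)$. By Lemma \ref{hidden} this law has a density.

Let $(\zeta_i')$ be a conditionally independent copy given $\mathcal{G}$. Put $\Delta_i=\zeta_i-\zeta_i'$ and $\Sigma=\sum_{i\le\nu}\min(1,\Delta_i^2)$. Then $E\Sigma=E\sum_{i\le\nu}a(x_i)$, where the function $a$ is strictly positive on $[0,1)$ and does not depend on $j$. For $k\ge1$, by \eqref{overshoot}, the cell $[k\delta,(k+1)\delta)$ is entered at relative position $dx$ with probability
\[
\frac{\sin\pi\beta}{\pi}\frac{k^\beta}{(k+x)x^\beta}\,dx\ge ck^{\beta-1}dx .
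\]
Summing over $k<2^j$ gives $E\Sigma\ge c\delta^{-\beta}$. Since $\Sigma\le\nu$, H\"older's inequality and Lemma \ref{clock}(c) yield
\[
E\Sigma^{1/2}\ge(E\Sigma)^{3/2}(E\nu^2)^{-1/2}\ge c\delta^{-\beta/2}.
\]
Given $\mathcal{G}$, the $\Delta_i$ are independent and symmetric. By Khintchine's inequality, every $\mathcal{G}$-measurable $\tilde T$ satisfies
\[
2E|T_1-\tilde T|\ge\delta^\beta E\Big|\sum_{i\le\nu}\Delta_i\Big|\ge c\delta^\beta E\Sigma^{1/2}\ge c\delta^{\beta/2}\ge c\eps^\alpha .
\]

\textit{The upper bound.} Take $\kappa=C\eps$ as in (N1), and use only the first coordinate. Choose the largest $j$ for which $\vartheta=\kappa\delta^{H-\beta/2}$ satisfies $\vartheta^2\le1/(4j)$. Then $\delta^{\beta/2}\le C(\eps\sqrt{\log(1/\eps)})^\alpha$. Let $n$ be the number of $I\in\cI_j$ with $|\bar R_I|>\delta^{\beta/2}$. Write $n=n_0+\sum_{i\le\nu}\chi_i$, where $\chi_i$ is the indicator of this event for $I_i$, and $n_0$ counts inactive cells. The variable $n_0$ is dominated by a binomial variable with parameters $2^j$ and $2e^{-2j}$, so $En_0^4\le C$.

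The $x_i$ follow a Markov kernel $\mathsf{K}$ that does not depend on $\eps$: from $x$, the next value is the fractional part of the overshoot of level $1$ under $P^x$. This overshoot is distributed as $1-x$ times the overshoot under $P^0$. By \eqref{overshoot}, we have $\mathsf{K}(x,[0,1/2])\ge c$ for all $x$, and $\mathsf{K}(x,dy)\ge c\,dy$ on $(0,1)$ for $x\le1/2$. Thus $\mathsf{K}^2$ satisfies Doeblin's condition. Let $\varpi$ be the invariant law.

Given the earlier visits, the means of $\zeta_i$ and $\chi_i$ are $\bar\zeta(x_i)$ and $\bar\chi(x_i)$, where
\[
\bar\zeta(x)=E^xT_1,\qquad \bar\chi(x)=E^x\Psi(T_1+\vartheta^2),
\]
and $\Psi(v)$ is the probability that a centered Gaussian variable of variance $v$ exceeds $1$ in modulus. Put $\lambda=\varpi(\bar\chi)/\varpi(\bar\zeta)$. Since $\Psi$ is increasing, $c\le\lambda\le C$ uniformly in $\vartheta$. By Doeblin's condition, the series $u=\sum_{k\ge0}\mathsf{K}^k(\bar\chi-\lambda\bar\zeta)$ converges, is bounded uniformly in $\vartheta$, and solves $u-\mathsf{K}u=\bar\chi-\lambda\bar\zeta$. Consequently
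\[
d_i=1_{\{i\le\nu\}}\big(\chi_i-\lambda\zeta_i+u(x_{i+1})-u(x_i)\big)
\]
are martingale differences, with conditional fourth moments at most $C1_{\{i\le\nu\}}$. The Burkholder--Rosenthal inequality \cite{Burkholder} gives $E(\sum d_i)^4\le CE\nu^2\le C\delta^{-2\beta}$. The estimator $\tilde T=\delta^\beta n/\lambda$ satisfies
\[
\tilde T-T_1=\frac{\delta^\beta}{\lambda}\Big(n_0+\sum_id_i-u(x_{\nu+1})+u(x_1)\Big),
\]
so $\|\tilde T-T_1\|_{L^4}\le C\delta^{\beta/2}$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(1)] Theorem \ref{T4} identifies the optimal exponent $\alpha$. We have not determined whether the logarithm in \eqref{rate} can be removed.
\item[(2)] If $\beta\le1/2$, then $\alpha\to\infty$ as $H\uparrow H_c$. If $\beta>1/2$, then $\alpha$ stays bounded, although the error is exactly zero at $H=H_c=1/4$.
\end{itemize}
\end{remark}

\end{document}
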